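# Sharp Variance Bounds for Least-Squares Smoothing of the Log-Periodogram

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Kreutzberger (1998) showed that the least-squares smoothed log-periodogram has the same asymptotic bias as the local Whittle likelihood estimator and $\pi^2/6=1.645$ times its variance. This article determines how far that factor can be lowered by the choice of frequencies, weights and data tapers. We consider a Gaussian series with a twice continuously differentiable log-spectrum, an interior frequency, and nonrandom tapers and weights that satisfy mild regularity conditions and preserve the equivalent kernel. With one taper, the best factor is a constant $V_1$ between $1.31$ and $1.33$, even when negative weights and a continuum of frequencies are allowed. With $q$ tapers and nonnegative weights, the best factor $V_q$ is the value of a convex minimization problem and is close to $1+0.32/q$. With any number of tapers and an integer number $R$ of log-ordinates per Fourier frequency, it is exactly $1+(\pi^2/6-1)/R$. Each of these bounds is attained, using complex tapers when there are several. For a sliding window of bounded variation, the factor never exceeds $\zeta(3)=1.202$.

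KEY WORDS: Asymptotic efficiency, data taper, log-periodogram, lower bound, Whittle likelihood, zero padding.

## 1 Introduction

Let $X_1,\dots,X_n$ be observations from a zero mean stationary Gaussian process with spectral density $f=e^m$. Taking the logarithm of the periodogram at the Fourier frequencies turns the estimation of $m$ into a regression problem. Its errors are nearly independent and have variance $\pi^2/6$, so any linear smoother can be applied. See Wahba (1980).

Fan and Kreutzberger (1998) compared the local linear least-squares estimator $\hat m_{\rm LS}$ with the local linear Whittle likelihood estimator $\hat m_{\rm LK}$. The asymptotic biases agree, while the variance of $\hat m_{\rm LS}$ is larger by the factor $\pi^2/6$. They attributed the loss to the non-normality of the errors, and they used the same factor to convert a bandwidth for one estimator into a bandwidth for the other.

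In this regression problem, however, the statistician chooses the design. The periodogram can be evaluated at any frequency and with any taper. How much of the loss belongs to least squares, and how much to the design?

Several related facts are known. For a single taper $(a_t)$ of unit norm, Sidorenko and Riedel (2018) use the inflation factor $(\pi^2/6)\,n\sum a_t^4$, which is at least $\pi^2/6$. The loss can be removed by averaging periodograms *before* taking logarithms. See Hannan and Nicholls (1977), Riedel and Sidorenko (1996) and Moulines and Soulier (1999). Such estimators are not linear in the log-periodogram and lie outside the class studied here. Deo and Chen (2000) showed that the integral of the squared periodogram and its sum over Fourier frequencies have different asymptotic variances, so an effect of the frequency grid is to be expected.

The covariance of the logarithms of correlated ordinates is also known, both in cepstral analysis (Gerkmann and Martin, 2009) and in the theory of random zeros (Sodin and Tsirelson, 2004; Shiffman and Zelditch, 2008). The constant $\zeta(3)$ appears in the latter theory for the field that corresponds to a Gaussian window (Forrester and Honner, 1999). These works compute variances for given designs. We are not aware of an earlier sharp bound over designs.

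We prove such bounds and construct estimators that attain them. About half of the excess variance of $\hat m_{\rm LS}$ is caused by the Fourier grid. Within our class, no single taper and no choice of weights removes more than a small part of the other half. When several tapers are used, the remaining excess is of order $1/q$. Two of the bounds adapt the trace and rank argument of Welch (1974). The constructions use chirps, which are a standard source of weakly correlated signals (Alltop, 1980).

Section 2 describes the estimators and Section 3 compares their variance factors. The results are stated in Section 4 and proved in Section 5.

## 2 Least-squares estimation of the log-spectral density

A taper is a vector $a=(a_1,\dots,a_n)\in\mathbb C^n$ with $\sum|a_t|^2=1$. We set $a_t=0$ for all other $t$. Given tapers $a_b=(a_{b,t})$, $b=1,\dots,q$, put
$$I_b(\omega)=\frac1{2\pi}\Big|\sum_t a_{b,t}X_te^{-it\omega}\Big|^2 .$$
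Fix $\lambda\in(0,\pi)$. We study the estimators
$$\hat m(\lambda)=\sum_{b=1}^q\int\{\log I_b(\omega)-C_0\}\,dW_b(\omega),\tag{2.1}$$
where $C_0=-0.57721\ldots$ and the $W_b$ are real signed measures. The tapers and weights are nonrandom and may depend on $n$. If $W_b$ is discrete, each of its atoms counts as one *ordinate*.

For a kernel $K$ and a bandwidth $h$, write $K_h=K(\cdot/h)/h$, $\mu_2(K)=\int x^2K(x)\,dx$, $\nu_0(K)=\int K^2$, and
$$v_n=\frac{2\pi\nu_0(K)}{nh}.$$
Asymptotically, $v_n$ is the sum of the squared local linear weights at the Fourier frequencies, and it is the variance of $\hat m_{\rm LK}$. (Fan and Kreutzberger write $\pi$ in place of $2\pi$ for both of their estimators. This affects no ratio.) We say that $\hat m$ has *variance factor* $V$ if
$$\operatorname{var}\{\hat m(\lambda)\}/v_n\to V\quad\text{and}\quad v_n^{-1/2}\{\hat m(\lambda)-E\hat m(\lambda)\}\xrightarrow{\mathcal D}N(0,V).$$

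Two families of estimators will be used.

**Example 1 (zero padding).** Let $\alpha_1,\dots,\alpha_q$ be complex functions of bounded variation on $[0,1]$ with $\int|\alpha_b|^2=1$, and take $a_{b,t}$ proportional to $\alpha_b(t/n)$. Put $W_b=W/q$. For a positive integer $r$, let $W$ consist of the local linear weights on the grid $2\pi\mathbb Z/(rn)$. For $r=\infty$, let $dW=K_h(\omega-\lambda)\,d\omega$. The case $q=r=1$, $\alpha_1\equiv1$ is $\hat m_{\rm LS}$.

**Example 2 (sliding window).** Let $g$ be a real function of bounded variation that vanishes outside $[0,1]$ and has $\int g^2=1$. Let $\ell=\lfloor n^{9/10}\rfloor$ and $q=n-\ell+1$. For $b=0,\dots,n-\ell$, take $a_{b,t}$ proportional to $g\{(t-b)/\ell\}$ for $b<t\le b+\ell$, and zero otherwise. Put $dW_b=q^{-1}K_h(\omega-\lambda)\,d\omega$.

To describe the optimal factors, write $\widehat P(\xi)=\int e^{-2\pi i\xi x}dP(x)$ for a measure or density $P$. Put
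$$\|P\|^2=\int|\widehat P(\xi)|^2d\xi,\qquad H(P)=\sum_{j\ge2}\frac1{j^2}\int|\widehat P(\xi)|^{2j}d\xi .$$
Thus $\|P\|$ is the $L^2$ norm of the density of $P$, and it is infinite if there is no square integrable density. Define
$$V_q=\inf\big\{\|P\|^2+H(P)/q:\ P\text{ is a probability measure on }[0,1]\big\}.\tag{2.2}$$
The measure $P$ represents the distribution of the energy of a taper over the record. For the uniform distribution, $H$ equals
$$H_0=\sum_{j\ge2}\frac{\beta_j}{j^2},\qquad \beta_j=\int\Big(\frac{\sin\pi\xi}{\pi\xi}\Big)^{2j}d\xi .$$

## 3 Comparisons with the local likelihood method

The estimators considered here all have the asymptotic bias of $\hat m_{\rm LK}$. When each method uses its own optimal bandwidth, a variance factor $V$ therefore multiplies the asymptotic mean squared error by $V^{4/5}$. The bandwidth conversion constant $(6/\pi^2)^{1/5}$ of Fan and Kreutzberger becomes $V^{-1/5}$.

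Table 1 lists approximate values of the constants obtained in Section 4. "Two chirps" refers to the tapers $\alpha_b(x)=\exp(i\pi cbx^2)$, $b=1,2$, in the limit of large $c$.

*Table 1: Variance factors and ratios of asymptotic mean squared errors*

| Estimator | $V$ | $V^{4/5}$ |
|---|---|---|
| No taper, Fourier frequencies ($\hat m_{\rm LS}$) | 1.64 | 1.49 |
| No taper, $r=2$ | 1.37 | 1.29 |
| No taper, $r=\infty$ | 1.32 | 1.25 |
| Best single taper and weights | $>1.31$ | $>1.24$ |
| Two chirps, Fourier frequencies | 1.32 | 1.25 |
| Two chirps, $r=\infty$ | 1.16 | 1.13 |
| Sliding rectangular window | 1.12 | 1.09 |
| Local likelihood ($\hat m_{\rm LK}$) | 1 | 1 |

The first row is optimal for one ordinate per Fourier frequency, and the fifth is optimal for two. The third row is within one percent of the optimum for a single taper.

## 4 Sampling properties

We use the following conditions, in which $C$ does not depend on $n$ or $b$.

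- (i) The process is Gaussian, and $m$ is twice continuously differentiable as a $2\pi$-periodic function.
- (ii) $K$ is a continuous symmetric probability density with compact support, and $h\asymp n^{-1/5}$.
- (iii) Every taper satisfies $\sum_{t\in\mathbb Z}|a_{b,t+1}-a_{b,t}|^2\le Cn^{-5/6}$.
- (iv) The $W_b$ are supported in $[\lambda-Ch,\lambda+Ch]$, and their total variations sum to at most $C$. The measure $W=\sum_bW_b$ satisfies $\int dW=1$ and $\int(\omega-\lambda)\,dW=0$. Its image under $\omega\mapsto(\omega-\lambda)/h$ converges weakly to $K(x)\,dx$.

For a fixed taper of bounded variation, the sum in (iii) is $O(1/n)$. The condition therefore also admits tapers that become increasingly irregular with $n$. Condition (iv) says that $K$ is the equivalent kernel, and leaves the fine structure of the weights free. We call the image of a measure under the map in (iv) its *rescaled* version.

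Lemma 2 below shows that under these conditions
$$E\hat m(\lambda)-m(\lambda)=h^2m''(\lambda)\mu_2(K)/2+o(h^2).\tag{4.1}$$
We begin with the two examples. Let $\operatorname{Li}_2(x)=\sum_{j\ge1}x^j/j^2$.

**Theorem 1** *Under Conditions (i) and (ii), Examples 1 and 2 satisfy (iii) and (iv).*

*(a) In Example 1 with $r=\infty$, the variance factor is*
$$\frac1{q^2}\sum_{b,d=1}^q\int\operatorname{Li}_2\big(|\widehat{\alpha_b\bar\alpha_d}(\xi)|^2\big)\,d\xi.\tag{4.2}$$
*For finite $r$, the integral is replaced by $r^{-1}\sum_{\xi\in\mathbb Z/r}$.*

*(b) In Example 2, the variance factor is*
$$\iint\operatorname{Li}_2\big(|G(\tau,\xi)|^2\big)\,d\tau\,d\xi,\qquad G(\tau,\xi)=\int g(x)g(x+\tau)e^{-2\pi i\xi x}dx .$$
*Its supremum over $g$ is $\zeta(3)=\sum_{j\ge1}j^{-3}$. For the rectangular window it equals $\sum_{j\ge1}\beta_j/j^3$.*

The next two theorems are the main results.

**Theorem 2** *Let the number $q$ of tapers be fixed, and assume Conditions (i)–(iv).*

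*(a) If $q=1$, or if all the $W_b$ are nonnegative, then*
$$\liminf_{n\to\infty}\ \operatorname{var}\{\hat m(\lambda)\}/v_n\ge V_q .$$

*(b) There are $q$ tapers and nonnegative weights, not depending on $f$ and satisfying (iii) and (iv), for which the variance factor is $V_q$.*

*(c) For every $q$ and weights of arbitrary sign, the lower limit in (a) is at least $1+\{\zeta(3)-1\}/q$.*

**Theorem 3** *Assume Conditions (i)–(iv), where $q$ may depend on $n$ and the weights are discrete and of arbitrary sign. Let $R$ be a positive integer. Suppose that, for all fixed $x<y$, the total number of ordinates in $[\lambda+hx,\lambda+hy]$ is at most $\{R+o(1)\}nh(y-x)/(2\pi)$. Then*
$$\liminf_{n\to\infty}\ \operatorname{var}\{\hat m(\lambda)\}/v_n\ge1+\frac{\pi^2/6-1}{R}.$$
*This value is the variance factor of an estimator in this class that uses $R$ tapers at the Fourier frequencies.*

The constant $V_q$ lies in a narrow explicit interval.

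**Proposition 1** *We have $0.322<H_0<0.326$ and*
$$1+\frac{H_0}q-\frac{H_0^2}{12q^2}\le V_q<1+\frac{H_0}q .$$
*In particular, $1.31<V_1<1.33$. If a probability density $p$ on $[0,1]$ is symmetric about $1/2$ and unimodal, then*
$$\|p\|^2+H(p)\ge1+H_0+\int_0^1(p-1)^2 .$$

**Corollary 1** *Assume Conditions (i)–(iv) with $q=1$, and let $m''(\lambda)\ne0$. Let $M_n$ be the asymptotic mean squared error of $\hat m_{\rm LK}(\lambda)$ with kernel $K$ and optimal bandwidth. Then*
$$\liminf_{n\to\infty}\ E\{\hat m(\lambda)-m(\lambda)\}^2/M_n\ge V_1^{4/5}>1.24,$$
*and the value $V_1^{4/5}$ is attained.*

**Remark 1.** For $q=1$ and $r=\infty$, the factor (4.2) is $\|p\|^2+H(p)$ with $p=|\alpha_1|^2$. By Proposition 1, every nonconstant symmetric bell-shaped taper does worse than no taper. The rectangular taper is nevertheless not optimal. The proof improves on it by giving *more* weight to the ends of the record.

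**Remark 2.** For $q\ge2$ and weights of arbitrary sign, Theorem 2 shows that the least excess over the likelihood variance has exact order $1/q$. We have not determined whether negative weights can improve on the constant $V_q$ in that case.

## 5 Proofs

Throughout, $C$ denotes a generic constant. A standard complex Gaussian variable is circular, with mean zero and $E|Z|^2=1$.

**Lemma 1** *Let $Z$ be standard complex Gaussian. Let $Z'$ be a complex variable such that the real and imaginary parts of $Z$ and $Z'$ are jointly Gaussian with mean zero. If $E|Z-Z'|^2\le\delta^2\le1/16$, then for every $0<\gamma<1$,*
$$E(\log|Z|^2-\log|Z'|^2)^2\le C_\gamma\delta^{2\gamma}.$$

**Proof.** Since $\log(1+x)\le x^\gamma/\gamma$ for $x\ge0$,
$$(\log|Z|-\log|Z'|)^2\le\gamma^{-2}|Z-Z'|^{2\gamma}\big(|Z|^{-2\gamma}+|Z'|^{-2\gamma}\big).$$
Every real unit projection of $Z'$ has standard deviation at least $2^{-1/2}-1/4$. Hence $Z$ and $Z'$ have uniformly bounded planar densities, and their negative moments of any fixed order below two are uniformly bounded. Also, $Z-Z'$ has $L^s$ norm at most $C_s\delta$ for every finite $s$. The result follows from Hölder's inequality. ∎

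Let $u_b(\omega)=(a_{b,t}e^{-it\omega})_{t=1}^n$ and $\rho_{bd}(\omega)=\sum_ta_{b,t}\bar a_{d,t}e^{-it\omega}$. Define Hermitian matrices indexed by $\{1,\dots,n\}^j$ by
$$A_{j,b}=\int\{u_b(\omega)u_b(\omega)^*\}^{\otimes j}\,dW_b(\omega),\qquad A_j=\sum_bA_{j,b}.$$
The Frobenius norm is denoted by $\|\cdot\|_F$.

**Lemma 2** *Under Conditions (i)–(iv), on an enlarged probability space there are jointly circular standard complex Gaussian variables $Z_b(\omega)$ with $EZ_b(\omega)\overline{Z_d(\omega')}=\rho_{bd}(\omega-\omega')$ such that*
$$\hat m(\lambda)-m(\lambda)=h^2m''(\lambda)\mu_2(K)/2+U_n+e_n,\qquad Ee_n^2=o(n^{-4/5}),$$
*where $U_n=\sum_b\int\{\log|Z_b(\omega)|^2-C_0\}\,dW_b(\omega)$. Moreover, $EU_n=0$ and*
$$\operatorname{var}(U_n)=\sum_{b,d}\iint\operatorname{Li}_2\big(|\rho_{bd}(\omega-\omega')|^2\big)\,dW_b(\omega)\,dW_d(\omega')=\sum_{j\ge1}\frac{\|A_j\|_F^2}{j^2}.\tag{5.1}$$

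**Proof.** Put $D_b(\theta)=\sum_ta_{b,t}e^{it\theta}$. By (iii) and Parseval's identity,
$$\int_{-\pi}^\pi\theta^2|D_b(\theta)|^2d\theta\le Cn^{-5/6}.\tag{5.2}$$
Write $X_t=\int_{-\pi}^{\pi} e^{it\theta}\{2\pi f(\theta)\}^{1/2}dM(\theta)$, where $E|dM|^2=d\theta/(2\pi)$. The restriction of $M$ to $(0,\pi)$ is a circular Gaussian random measure. Let $M'$ agree with $M$ on $(0,\pi)$. On $(-\pi,0)$, let it be an independent circular Gaussian measure of the same intensity. Put
$$Z_b(\omega)=\int D_b(\theta-\omega)\,dM'(\theta),\qquad Z_b'(\omega)=\int D_b(\theta-\omega)\Big\{\frac{f(\theta)}{f(\omega)}\Big\}^{1/2}dM(\theta).$$
The $Z_b(\omega)$ have the stated law, and $I_b(\omega)=f(\omega)|Z_b'(\omega)|^2$.

The function $f^{1/2}$ is positive and Lipschitz, and the frequencies $\omega$ in use stay away from $0$ and $\pi$. Hence (5.2) gives $E|Z_b(\omega)-Z_b'(\omega)|^2\le Cn^{-5/6}$, uniformly in $b$ and in these $\omega$. Apply Lemma 1 with $\gamma=0.99$, and then Minkowski's inequality and (iv). The $L^2$ norm of $\hat m(\lambda)-\int m\,dW-U_n$ is then $O(n^{-0.4125})=o(n^{-2/5})$. By Taylor's expansion and (iv),
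$$\int m\,dW=m(\lambda)+h^2m''(\lambda)\mu_2(K)/2+o(h^2).$$

For (5.1) we use two classical identities for the Laguerre polynomials $L_j$. First,
$$\log x-C_0=-\sum_{j\ge1}L_j(x)/j\quad\text{in }L^2(e^{-x}dx).$$
Second, if $Z,\tilde Z$ are jointly circular standard complex Gaussian with correlation $\rho$, then $EL_j(|Z|^2)L_k(|\tilde Z|^2)$ equals $|\rho|^{2j}$ for $j=k$ and zero otherwise. These give $EU_n=0$ and the first equality. The second holds because
$$\operatorname{tr}\{(uu^*)^{\otimes j}(ww^*)^{\otimes j}\}=|w^*u|^{2j}.\qquad∎$$

Lemma 2 implies (4.1). Since $v_n\asymp n^{-4/5}$, it also allows us to replace $\hat m(\lambda)$ by $U_n$ in every assertion about variance factors and their lower bounds.

**Proof of Theorem 1.** Bounded variation makes the sum in (iii) of order $1/n$ in Example 1 and $1/\ell$ in Example 2. The local linear weights reproduce linear functions. They equal $\{1+o(1)\}2\pi K_h(\omega-\lambda)/(rn)$ uniformly over the grid, so they are nonnegative for large $n$. Thus (iv) holds.

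(a) For fixed $\xi$, we have $\rho_{bd}(2\pi\xi/n)\to\widehat{\alpha_b\bar\alpha_d}(\xi)$. Summation by parts gives
$$|\rho_{bd}(2\pi\xi/n)|\le C/(1+|\xi|),\qquad|\xi|\le n/2.\tag{5.3}$$
Consider the distribution of $\xi=n(\omega-\omega')/(2\pi)$ under $W\times W$. For $r=\infty$, its density divided by $v_n$ is $(K*K)\{2\pi\xi/(nh)\}/\nu_0(K)$. This is at most one and tends to one. For finite $r$, its mass at a point of $\mathbb Z/r$, divided by $v_n$, is uniformly bounded and tends to $1/r$. Since $\operatorname{Li}_2(x)\le\pi^2x/6$ on $[0,1]$, dominated convergence in (5.1) gives the stated variance.

For asymptotic normality, write $U_n=\sum_jU_{n,j}$, where
$$U_{n,j}=-j^{-1}\sum_b\int L_j(|Z_b(\omega)|^2)\,dW_b(\omega)$$
lies in the real Wiener chaos of order $2j$. By the same argument, $\operatorname{var}(U_{n,j})/v_n$ converges for each $j$ and is at most $C/j^2$. We use Theorem 6.3.1 of Nourdin and Peccati (2012). It states that a sequence of chaos expansions is asymptotically normal if the variance of each component converges, the tail sums of the variances are uniformly small, and all nontrivial contractions of each kernel with itself tend to zero.

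The kernel of $L_j(|Z|^2)$ is a fixed linear combination of tensor products of the two vectors that represent the real and imaginary parts of $Z$. Hence the squared norm of a contraction of order $1,\dots,2j-1$ for $U_{n,j}$ is at most $C_j$ times a fourfold integral of a product of four factors $|\rho|$, arranged in a cycle. Bound one factor by one and integrate the other three in turn. By (5.3), the result is at most
$$C_j\Big\{\sup_{b,\,|\omega-\lambda|\le Ch}\sum_d\int|\rho_{bd}(\omega-\omega')|\,dW_d(\omega')\Big\}^3=O\Big\{\Big(\frac{\log n}{nh}\Big)^3\Big\}=o(v_n^2).\tag{5.4}$$
This is the required condition for $U_n/\sqrt{v_n}$.

(b) Here $\rho_{bd}=0$ for $|b-d|\ge\ell$, and (5.3) holds with $\ell$ in place of $n$. If $(b-d)/\ell\to\tau$, then $|\rho_{bd}(2\pi\xi/\ell)|\to|G(\tau,\xi)|$. Writing $|\rho_k|$ for $|\rho_{bd}|$ with $b-d=k$, we obtain from (5.1)
$$\frac{\operatorname{var}(U_n)}{v_n}=\frac nq\cdot\frac1\ell\sum_{|k|<\ell}\Big(1-\frac{|k|}q\Big)\int\operatorname{Li}_2\big(|\rho_k(2\pi\xi/\ell)|^2\big)\frac{(K*K)\{2\pi\xi/(\ell h)\}}{\nu_0(K)}\,d\xi .$$
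Since $\ell/n\to0$ and $\ell h\to\infty$, dominated convergence gives the stated limit, and likewise the limit for each chaos component. The supremum in (5.4) is $O\{(\ell/n)\log n/(\ell h)\}$, so normality follows as before.

Lieb (1990) proved that $\iint|G|^s\le2/s$ for $s\ge2$ and $\int g^2=1$, with equality when $g$ is a Gaussian function. Taking $s=2j$ bounds the variance factor by $\zeta(3)$. The factor is unchanged by translations and norm-preserving dilations of $g$. Truncated Gaussian functions are therefore admissible after rescaling, and by Fatou's lemma their factors approach $\zeta(3)$. For the rectangular window,
$$\iint|G|^{2j}=\beta_j\int_{-1}^1(1-|\tau|)^{2j-1}d\tau=\beta_j/j.\qquad∎$$

**Proof of Theorem 2.** The idea is to split each $A_j$ according to time lag. For $\mathbf t=(t_1,\dots,t_j)$, put $|\mathbf t|=t_1+\dots+t_j$. With $w_b(k)=\int e^{-ik\omega}dW_b(\omega)$,
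$$A_{j,b}(\mathbf t,\mathbf s)=w_b(|\mathbf t|-|\mathbf s|)\prod_{l=1}^ja_{b,t_l}\bar a_{b,s_l}.\tag{5.5}$$
Let $S_j(k)$ be the sum of $|A_j(\mathbf t,\mathbf s)|^2$ over $|\mathbf t|-|\mathbf s|=k$, so that $\|A_j\|_F^2=\sum_kS_j(k)$. Define $S_{j,b}(k)$ in the same way from $A_{j,b}$.

Put $p_b(t)=|a_{b,t}|^2$ and $g_{b,k}(t)=a_{b,t+k}\bar a_{b,t}$. By the Cauchy–Schwarz inequality and (iii),
$$\sum_t|g_{b,k}(t)-p_b(t)|\le C|k|n^{-5/12},\tag{5.6}$$
which tends to zero when $k=O(1/h)$. Also,
$$S_1(k)=\sum_t\Big|\sum_bw_b(k)g_{b,k}(t)\Big|^2.\tag{5.7}$$

(a) If the weights are nonnegative, the $A_{j,b}$ are positive semidefinite and $\operatorname{tr}(A_{j,b}A_{j,d})\ge0$. Hence $\|A_j\|_F^2\ge\sum_b\|A_{j,b}\|_F^2$. This inequality is trivial when $q=1$. In both cases,
$$\operatorname{var}(U_n)\ge\sum_k\Big\{S_1(k)+\sum_b\sum_{j\ge2}j^{-2}S_{j,b}(k)\Big\}.\tag{5.8}$$
Let $p_b^{*j}$ denote the $j$-fold convolution. By (5.5) and the Cauchy–Schwarz inequality,
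$$S_{j,b}(k)=|w_b(k)|^2\sum_\tau p_b^{*j}(\tau+k)\,p_b^{*j}(\tau)\ge|w_b(k)|^2\sum_\tau\big|(g_{b,k}*p_b^{*(j-1)})(\tau)\big|^2.\tag{5.9}$$

Take a subsequence along which $\operatorname{var}(U_n)/v_n$ tends to its lower limit. Along a further subsequence, $\sum_tp_b(t)\delta_{t/n}$ converges weakly to a probability measure $P_b$ on $[0,1]$, and the rescaled $W_b$ converge weakly. Under either hypothesis of (a), the limits of the rescaled $W_b$ are nonnegative measures with sum $K(x)\,dx$. They therefore have densities $K_b\ge0$ with $\sum_bK_b=K$.

Put $\phi_b(y)=\int e^{-ixy}K_b(x)\,dx$. For fixed $y$ and $\xi$, and $k=\lfloor y/h\rfloor$, weak convergence and (5.6) give
$$e^{ik\lambda}w_b(k)\to\phi_b(y),\qquad\sum_tg_{b,k}(t)e^{-2\pi i\xi t/n}\to\widehat P_b(\xi).$$
Rewrite (5.7) and the right side of (5.9) by means of the identity
$$n\sum_t|x_t|^2=\int_{-n/2}^{n/2}\Big|\sum_tx_te^{-2\pi i\xi t/n}\Big|^2d\xi,$$
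and write $h\sum_k$ as an integral over $y$. Fatou's lemma applied to (5.8), followed by Plancherel's identity in $y$, yields
$$\begin{aligned}\liminf nh\operatorname{var}(U_n)&\ge\iint\Big\{\Big|\sum_b\phi_b(y)\widehat P_b(\xi)\Big|^2+\sum_b\sum_{j\ge2}\frac{|\phi_b(y)|^2|\widehat P_b(\xi)|^{2j}}{j^2}\Big\}d\xi\,dy\\&=2\pi\int\Big\{\Big\|\sum_bK_b(x)P_b\Big\|^2+\sum_bK_b(x)^2H(P_b)\Big\}dx,\end{aligned}\tag{5.10}$$
with the convention $0\cdot\infty=0$.

The functional $H^{1/2}$ is convex. Indeed, it is the $\ell^2$ norm of the sequence $(\|\widehat P\|_{L^{2j}}^j/j)_{j\ge2}$, whose terms are nonnegative and convex in $P$. Where $K(x)>0$, let $\bar P_x=\sum_bK_b(x)P_b/K(x)$, which is a probability measure on $[0,1]$. Then
$$\sum_bK_b(x)^2H(P_b)\ge\frac1q\Big\{\sum_bK_b(x)H(P_b)^{1/2}\Big\}^2\ge\frac{K(x)^2}qH(\bar P_x).$$
By (2.2), the last integrand in (5.10) is at least $K(x)^2V_q$. This proves (a).

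(b) Let $p$ be a smooth positive probability density on $[0,1]$. In Example 1 take $r=\infty$ and
$$\alpha_b(x)=p(x)^{1/2}\exp(i\pi cbx^2).$$
Each diagonal integral in (4.2) equals $\|p\|^2+H(p)$. For $b\ne d$, Plancherel's identity gives $\int|\widehat{\alpha_b\bar\alpha_d}|^2=\|p\|^2$, while van der Corput's lemma gives $\sup_\xi|\widehat{\alpha_b\bar\alpha_d}(\xi)|=O(c^{-1/2})$. Since
$$0\le\operatorname{Li}_2(x)-x\le x^2\qquad(0\le x\le1),\tag{5.11}$$
each off-diagonal integral tends to $\|p\|^2$ as $c\to\infty$. The variance factor thus tends to $\|p\|^2+H(p)/q$.

If probability densities on $[0,1]$ converge in $L^2$, their Fourier transforms converge uniformly and in $L^2$. By (5.11) and generalized dominated convergence, their values of $H$ converge too. The infimum in (2.2) can therefore be taken over smooth positive densities.

We have obtained a list of estimators whose variance factors tend to $V_q$. They share the same weights, and the sum in (iii) is at most $C_l/n$ for the $l$th estimator. At sample size $n$, use the $l_n$th estimator. Let $l_n\to\infty$ so slowly that $C_{l_n}\le n^{1/6}$ and that the variance and distribution function of $U_n/\sqrt{v_n}$ are within $1/l_n$ of their limits for that estimator. The law of $U_n$ does not involve $f$, so this choice does not depend on $f$. Lemma 2 now gives (b).

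(c) Put $\kappa(k)=\sum_bw_b(k)\sum_tg_{b,k}(t)$. By (iv) and (5.6), $|\kappa(\lfloor y/h\rfloor)|\to|\int e^{-ixy}K(x)\,dx|$. Fatou's lemma and Plancherel's identity give
$$\liminf\ \frac1{nv_n}\sum_k|\kappa(k)|^2\ge1.\tag{5.12}$$
By (5.7), $S_1(k)\ge|\kappa(k)|^2/n$. Hence
$$\liminf\|A_1\|_F^2/v_n\ge1.\tag{5.13}$$
The derivation of (5.12) and (5.13) does not require $q$ to be fixed.

For $j\ge2$, let $B_\tau$ be the block of $A_j$ with $|\mathbf t|=\tau+k$ and $|\mathbf s|=\tau$. The factors $w_b$ in (5.5) are constant on this block, so its rank is at most $q$. Let $T_\tau$ be the sum of its entries at the positions $\mathbf t=(s_1+k,s_2,\dots,s_j)$. No two of these positions share a row or a column. Hence $|T_\tau|$ is at most the sum of the singular values of $B_\tau$, which is at most $q^{1/2}\|B_\tau\|_F$.

Now $\sum_\tau T_\tau=\kappa(k)$, and $\tau$ takes at most $jn$ values. Therefore
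$$S_j(k)=\sum_\tau\|B_\tau\|_F^2\ge\frac{|\kappa(k)|^2}{qjn}.$$
Together with (5.1), (5.12) and (5.13), this gives the lower bound $1+q^{-1}\sum_{j\ge2}j^{-3}$. ∎

**Proof of Theorem 3.** By (5.1), (5.13) and Fatou's lemma, the lower bound follows if
$$\liminf\|A_j\|_F^2/v_n\ge1/R\quad\text{for each fixed }j\ge2.\tag{5.14}$$
Take a subsequence that realizes this lower limit and along which the rescaled measure $\sum_b|W_b|$ converges weakly to some $\sigma$. Partition a bounded interval containing all the rescaled supports into finitely many intervals $\Delta$ whose endpoints are not atoms of $\sigma$. Put $\Delta_n=\lambda+h\Delta$.

Embed $\mathbb C^n$ isometrically in $L^2([-\pi,\pi],d\theta/2\pi)$, so that $u_b(\omega)$ becomes $D_b(\cdot-\omega)$. In the $j$-fold tensor power of this space, let $\Pi_\Delta$ be the orthogonal projection onto the span of the vectors $\{1_{\Delta_n}u_b(\omega)\}^{\otimes j}$, where $(b,\omega)$ runs over the ordinates in $\Delta_n$. These projections have mutually orthogonal ranges, and
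$$\operatorname{rank}\Pi_\Delta\le\{R+o(1)\}nh|\Delta|/(2\pi).$$

For any ordinate, $\|\Pi_\Delta u_b(\omega)^{\otimes j}\|^2\le\|1_{\Delta_n}u_b(\omega)\|^{2j}$, with equality when $\omega\in\Delta_n$. By (5.2), the energy of $u_b(\omega)$ at distance more than $\epsilon h$ from $\omega$ is at most $Cn^{-5/6}/(\epsilon h)^2$, which tends to zero for fixed $\epsilon$. Thus
$$\|\Pi_\Delta u_b(\omega)^{\otimes j}\|^2=1_{\Delta_n}(\omega)+o(1)$$
uniformly over ordinates at distance more than $\epsilon h$ from the endpoints of $\Delta_n$. By the choice of endpoints, the total absolute weight of the other ordinates has an upper limit that tends to zero with $\epsilon$. It follows that $\operatorname{tr}(\Pi_\Delta A_j)\to\int_\Delta K$.

Bessel's inequality for the Frobenius inner product now gives
$$\liminf nh\|A_j\|_F^2\ge\frac{2\pi}R\sum_\Delta\frac1{|\Delta|}\Big(\int_\Delta K\Big)^2 .$$
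Refining the partition proves (5.14).

For attainment, use Example 1 with $q=R$, $r=1$ and $\alpha_b(x)=\exp(i\pi cbx^2)$. Each diagonal sum in Theorem 1(a) equals $\pi^2/6$. For $b\ne d$, Parseval's identity gives $\sum_{\xi\in\mathbb Z}|\widehat{\alpha_b\bar\alpha_d}(\xi)|^2=1$. By (5.11) and van der Corput's lemma, each off-diagonal sum tends to one as $c\to\infty$. The variance factor therefore tends to
$$\frac{R\pi^2/6+R(R-1)}{R^2}=1+\frac{\pi^2/6-1}R .$$
Let $c$ grow slowly with $n$, as in the proof of Theorem 2(b). ∎

**Proof of Proposition 1.** Translate $[0,1]$ to $J=[-1/2,1/2]$. Let $N_k$ be the density of a sum of $k$ independent uniform variables on $J$. It is symmetric and unimodal, and $\beta_j=N_{2j}(0)=\int_JN_{2j-1}$.

The values $\beta_2,\dots,\beta_6$ are
$$\tfrac23,\quad\tfrac{11}{20},\quad\tfrac{151}{315},\quad\tfrac{15619}{36288},\quad\tfrac{655177}{1663200},$$
and they contribute $0.28589\ldots$ to $H_0$. For $|\xi|\le1$, the function $(\sin\pi\xi/\pi\xi)^2$ lies between $(1-\pi^2\xi^2/3)_+$ and $\exp(-\pi^2\xi^2/3)$. Elsewhere it is at most $(\pi\xi)^{-2}$. Integrating the $j$th powers gives
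$$\Big\{\frac3{\pi(j+1)}\Big\}^{1/2}\le\beta_j\le\Big(\frac3{\pi j}\Big)^{1/2}+\pi^{-2j}\qquad(j\ge2).$$
Since $\sum_{j\ge7}j^{-5/2}=0.04008\ldots$, the terms with $j\ge7$ contribute between $0.0366$ and $0.0392$. Thus $0.322<H_0<0.326$.

Put $\Gamma=\sum_{j\ge2}N_{2j-1}/j$ on $J$. The series converges uniformly, because $N_{2j-1}\le\beta_{j-1}$. Apply the tangent inequality for the convex function $z\mapsto|z|^{2j}$ at $z=\sin\pi\xi/\pi\xi$, integrate over $\xi$ and sum over $j$. For every square integrable probability density $p$ on $J$, this gives
$$\|p\|^2+\frac{H(p)}q\ge1+\frac{H_0}q+\int_J(p-1)^2+\frac2q\int_J\Gamma\,(p-1).\tag{5.15}$$
If $p$ is symmetric and unimodal, then $p$ and $\Gamma$ are both nonincreasing in $|x|$. The last integral is then nonnegative by Chebyshev's inequality, which proves the final assertion.

For general $p$, completing the square in (5.15) gives
$$V_q\ge1+\frac{H_0}q-\frac{s^2}{q^2},\qquad s^2=\int_J\Gamma^2-\Big(\int_J\Gamma\Big)^2 .$$
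For $k\ge3$ and $|x|<1/2$,
$$N_k''(x)=N_{k-2}(x+1)-2N_{k-2}(x)+N_{k-2}(x-1)\le0 .$$
Hence $F=\Gamma-\Gamma(1/2)$ is concave and nonnegative on $J$. The B-spline recurrence gives $N_{2j-1}(1/2)=\{1-1/(2j)\}\beta_j$, so that
$$\int_JF=\sum_{j\ge2}\frac{\beta_j}{2j^2}=\frac{H_0}2 .$$
Favard's (1933) inequality states that $\int F^2\le\frac43(\int F)^2$ for a nonnegative concave function on an interval of length one. Therefore $s^2\le H_0^2/12$, which proves the lower bound. Also $s^2>0$, because $F(1/2)=0<\int_JF$.

For the strict upper bound, take $p_\epsilon=1-\epsilon(\Gamma-\int_J\Gamma)$. For small $\epsilon>0$ this is a convex probability density. Each term of $H(p_\epsilon)$ is convex in $\epsilon$, so the right derivative at zero can be computed termwise by monotone convergence. The right derivative of $\|p_\epsilon\|^2+H(p_\epsilon)/q$ is $-2s^2/q<0$. Hence $V_q<1+H_0/q$. ∎

**Proof of Corollary 1.** The minimum over $h$ of
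$$h^4m''(\lambda)^2\mu_2(K)^2/4+2\pi V\nu_0(K)/(nh)$$
is $V^{4/5}$ times its value $M_n$ for $V=1$. The conclusion follows from (4.1), Theorem 2(a) and (b), and Proposition 1. ∎
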